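# Backward-Shifted Coding under Markov-Modulated Arrivals: Exact Starvation Probability and Asymptotically Optimal Offset

Claude

*Autonomous unpublished manuscript*

**Abstract.** Backward-Shifted Coding (BSC) sends the base layer of a video frame $\phi-1$ packets ahead of its enhancement layers. Its starvation probability has been published for an M/M/1 buffer. When the offset $\phi$ exceeds the prefetching threshold $x$, we show that the published formula is not exact in general and that its worst-case absolute error is $4/27$. For files of $N\ge2(\phi-1)$ frames, we replace it by a formula that is exact for finite-state Markov-modulated arrivals and arbitrary i.i.d. frame durations. A second formula, for exponential frame durations, covers general renewal arrivals and lets the enlarged first packets be slower. We then optimize the scheme, keeping the original assumption that delivery times do not depend on packet size. Under light-tail and primitivity conditions, as $x\to\infty$ with $N/x$ fixed below an explicit critical value, we find the best offset up to an additive constant and the least starvation probability up to a constant factor. Finally, we compute the exact starvation probability of the best rearrangement of equal-sized base layers.

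**Index Terms:** Scalable Video Coding, Quality of Experience, buffer starvation, Ballot theorem, Markov-modulated arrivals.

## I. Introduction

Playback interruptions are among the most damaging events for the Quality of Experience (QoE) of a streaming user. A player can make them rarer by prefetching more frames, but the user then waits longer for the video to start.

Scalable Video Coding (SVC) offers another remedy, since a frame can be displayed from its base layer alone. Ye, El-Azouzi, Jimenez, Altman and Valentin [1] exploit this in Backward-Shifted Coding (BSC). Base layers travel ahead of enhancement layers, so a drop in throughput lowers the quality before it stops the video.

The offset $\phi$ controls this protection. A large offset gives a large reserve, but the reserve is usable only once the first $\phi-1$ packets have arrived. A session can therefore starve early, before the reserve is usable, or late, after it is spent. A slow start favors both events, and an exact analysis must account for this dependence.

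### A. Related Literature

The closest result is Theorem 1 of [1]. For an M/M/1 buffer with $\phi>x$, it gives the starvation probability in the product form $P_{s1}+(1-P_{s1})P_{s2}$. That paper studies ON/OFF and logistic arrivals by simulation and selects the offset from a plot. Its sequel [2] designs bitrate adaptation for BSC and evaluates it by simulation. Elgabli et al. [3] optimize the fetching of SVC layers for a given bandwidth profile.

More is known without a shift. Xu et al. [4] give Ballot formulas for the M/M/1 and M/D/1 buffers and a recursion for ON/OFF arrivals. Bounds on the required prefetching appear in [5], and Markov-modulated fluid input is treated by Laplace transforms in [6].

Our tools come from queueing and ruin theory. They are the Ballot theorem and last-exit decomposition of Takács [7], first-passage matrices [8], and exponential tilting in the manner of Bahadur and Rao [9], [10]. Related ruin formulas cover compound Poisson input with general boundaries [11] and Markov-modulated input with a linear boundary [12]. The step specific to BSC is to reduce its discontinuous boundary to two first-passage times of one walk.

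### B. Main Contributions

1. We obtain the exact starvation probability of BSC for finite-state Markov-modulated arrivals and arbitrary i.i.d. frame durations (Theorem 1). In the M/M/1 case it takes $O(N)$ arithmetic operations.
2. We prove that the worst-case absolute error of the formula of [1] is exactly $4/27$ (Theorem 2).
3. We give the law of the number of starvations for Poisson arrivals (Theorem 3). For exponential playback, we give the starvation probability under general renewal arrivals with two packet sizes (Theorem 4).
4. Under a regularity condition and as $x\to\infty$, we determine the best offset up to $O(1)$ and the least starvation probability up to a constant factor, for $N/x$ fixed below a critical value (Theorem 5). The critical file size is $x(2-\rho)/(1-\rho)^2$ at load $\rho<1$ and has order $x^4$ at $\rho=1$ (Theorem 6).
5. We compute the least starvation probability over all rearrangements of equal-sized base layers that preserve the packet sizes (Theorem 7).

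### C. Paper Organization

Section II sets up the model. Section III derives the exact formulas, and Section IV uses them to tune the scheme. Section V gives examples and Section VI concludes.

## II. System Design

### A. Mapping from BSC Packets to Playable Frames

Put $m=\phi-1$. The file has $N\ge\max(2m,x)$ frames, and $N=\infty$ is allowed unless stated otherwise. Packets arrive in order into an unlimited buffer. As in [1], packet $n$ carries

- the enhancement layers of frame $n$;
- the base layer of frame $n+m$, if that frame exists;
- the base layer of frame $n$, if $n\le m$.

After $a$ packets, the longest playable initial segment has $\min(g(a),N)$ frames, where

$$g(a)=\begin{cases}a,&a<m,\\ a+m,&a\ge m.\end{cases}$$

Playback starts with exactly $x\ge1$ packets. A *starvation* occurs if a frame $k<N$ ends while the base layer of frame $k+1$ is missing. We write $P_s$ for the probability of at least one starvation. We continue the arrival process past packet $N$ with dummy packets, which does not affect starvation.

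### B. Mapping from Arrivals to a Random Walk

Let $X_k$ be the number of packets that arrive during frame $k$ if playback is never interrupted. Define

$$S_k=X_1+\dots+X_k,\qquad W_k=k-S_k,\qquad \tau_y=\min\{k\ge0:W_k=y\},$$

with $\min\emptyset=\infty$. The walk $W$ rises by at most one per step, so $W_k\ge y\ge0$ implies $\tau_y\le k$. A starvation occurs exactly when

$$g(x+S_k)\le k\tag{1}$$

for some $k<N$.

In the *modulated model*, the network has a phase $J_k\in\{1,\dots,d\}$ with an arbitrary initial law $\pi$. Given the past and $J_{k-1}=i$, the probability that $X_k=n$ and $J_k=j$ is $A_n(i,j)$. We set $A(z)=\sum_nA_nz^n$.

For example, take Markov-modulated Poisson arrivals with generator $Q$ and diagonal rate matrix $R$. If the frame durations are i.i.d. copies of $V$, independent of the arrivals, then

$$A(z)=\mathbb E\,e^{V(Q+(z-1)R)}.$$

This includes ON/OFF traffic. The case $d=1$ is that of i.i.d. counts, with load $\rho=\mathbb EX_1$. The M/D/1 buffer has $A(z)=e^{\rho(z-1)}$. The M/M/1 buffer of [1] has

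$$A(z)=\frac q{1-pz},\qquad p=\frac\rho{1+\rho},\quad q=\frac1{1+\rho}.$$

## III. Mathematical Performance Evaluation

### A. Starvation Analysis

#### 1) Probability of Starvation

We use the Ballot theorem in the following form [7]. If $X_1,\dots,X_k$ are i.i.d. nonnegative integers and $1\le y\le k$, then

$$\mathbb P(S_j<j\text{ for }1\le j\le k,\ S_k=k-y)=\frac yk\,\mathbb P(S_k=k-y).\tag{2}$$

In the modulated model, define the matrices $f_y(k)$ and the column vectors $F_y(n)$ by

$$f_y(k)_{ij}=\mathbb P(\tau_y=k,\ J_k=j\mid J_0=i),\qquad F_y(n)=\sum_{k\le n}f_y(k)\mathbf 1 .$$

Let $C_y(k)$ be the coefficient of $z^{k-y}$ in $A(z)^k$.

The first step needs no assumption on the arrivals.

**Lemma 1.** *For every sequence $(X_k)$ of nonnegative integers, the least $k$ satisfying (1) is $\tau_x$ if $\tau_x<m$, and $\tau_{x+m}$ otherwise. The starvation event is therefore $\mathcal E_1\cup\mathcal E_2$, where*

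$$\mathcal E_1=\{\tau_x<m\},\qquad \mathcal E_2=\{\tau_{x+m}<N\}.$$

*Proof.* Write $a=x+S_k$. If $k=\tau_x<m$, then $a=k<m$ and $g(a)=k$. If $k=\tau_{x+m}<\infty$, then $g(a)\le a+m=k$. So both candidates satisfy (1).

Conversely, let $k$ satisfy (1). If $a\ge m$, then $W_k\ge x+m$, so $\tau_{x+m}\le k$. If $a<m$, then $a\le k$, so $S_a\le S_k=a-x$. This gives $W_a\ge x$, hence $\tau_x\le a$, and so $\tau_x\le k$ and $\tau_x<m$. Since $\tau_x\le\tau_{x+m}$, the claim follows. ∎

**Theorem 1.** *In the modulated model,*

$$P_s=\pi F_{x+m}(N-1)+\sum_{k=x}^{m-1}\pi f_x(k)\big[\mathbf 1-F_m(N-1-k)\big].\tag{3}$$

*For $y\ge1$, the matrix $f_y(k)$ vanishes when $k<y$, and otherwise*

$$f_y(k)=C_y(k)-\sum_{l=y}^{k-1}f_y(l)\,C_0(k-l).\tag{4}$$

*If $d=1$, then $f_y(k)=\frac ykC_y(k)$, and for $N=\infty$,*

$$P_s=\theta^{x+m}+(1-\theta^m)F_x(m-1),\tag{5}$$

*where $\theta$ is the smallest root of $A(z)=z$ in $[0,1]$.*

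*Proof.* By Lemma 1,

$$P_s=\mathbb P(\mathcal E_2)+\sum_{k=x}^{m-1}\mathbb P(\tau_x=k,\ \tau_{x+m}\ge N).$$

On $\{\tau_x=k\}$, the walk is at level $x$ and has never been higher. Given $J_k$, its later increments are independent of the past. The event $\tau_{x+m}\ge N$ says that it does not gain $m$ further levels within $N-1-k$ steps. This proves (3).

The $(i,j)$ entry of $C_y(k)$ is $\mathbb P(W_k=y,J_k=j\mid J_0=i)$. Splitting on the value of $\tau_y$ gives $C_y(k)=\sum_{l=y}^kf_y(l)C_0(k-l)$. As $C_0(0)$ is the identity, this is (4).

Let $d=1$. The event $\tau_y=k$ means that $W_k=y$ and $W_k-W_{k-j}>0$ for $1\le j\le k$. Reversing the order of $X_1,\dots,X_k$ turns it into the event in (2), so $f_y(k)=\frac ykC_y(k)$.

Moreover, $\tau_y$ is a sum of $y$ independent copies of $\tau_1$. The variable $\tau_1$ has the law of the total progeny of a branching process with offspring generating function $A$. It is therefore finite with probability $\theta$. Hence $F_y(\infty)=\theta^y$, and (3) becomes (5). ∎

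For the M/M/1 buffer, the kernel is the one used in [1], [4]:

$$f_y(k)=\frac y{2k-y}\binom{2k-y}{k-y}p^{k-y}q^k .$$

The ratio of consecutive terms is rational in $k$, so (3) takes $O(N)$ arithmetic operations. For $m\le x$ the sum in (3) is empty, which confirms the formula of [1] for $\phi\le x$.

#### 2) Error of the Product Formula

In our notation, Theorem 1 of [1] asserts that for $\phi>x$ the probability $P_s$ equals

$$\widehat P=P_{s1}+(1-P_{s1})P_{s2},\qquad P_{s1}=\mathbb P(\tau_x<m),\quad P_{s2}=\mathbb P(2m\le\tau_{x+m}<N).$$

Its proof uses $P_{s2}$ as the probability of a late starvation *given* that no early one occurs. That conditioning changes the law of the walk. We now measure the resulting error. The symmetrization below is the device used for the maximal correlation of partial sums [13].

**Theorem 2.** *If $d=1$ and $\phi>x$, then $|\widehat P-P_s|\le4/27$. The constant cannot be lowered, even for the M/M/1 buffer with finite files.*

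*Proof.* Put $u=\mathbb P(\mathcal E_1)$, $w=\mathbb P(\mathcal E_2)$, $\varepsilon=\mathbb P(\tau_{x+m}<2m)$ and $c=\mathbb P(\mathcal E_1\cap\mathcal E_2)-uw$. Then $\widehat P=u+(1-u)(w-\varepsilon)$ and $P_s=u+w-uw-c$, so

$$\widehat P-P_s=c-(1-u)\varepsilon.\tag{6}$$

It suffices to show that $c$ and $(1-u)\varepsilon$ both lie in $[0,4/27]$.

Since $m\ge x$, we may write $\tau_x=T$ and $\tau_{x+m}=T+T'+T''$. Here $T,T',T''$ are independent, possibly infinite, with the laws of $\tau_x,\tau_x,\tau_{m-x}$. Both $T'+T''$ and $T+T''$ are at least $m$. Hence $\tau_{x+m}<2m$ forces $T<m$ and $T'<m$, and

$$0\le(1-u)\varepsilon\le(1-u)u^2\le4/27 .$$

The variables $1_{\{T<m\}}$ and $\mathbb P(\mathcal E_2\mid T)$ are nonincreasing functions of $T$, so their covariance $c$ is nonnegative. Let $D=1_{\{T<m\}}+1_{\{T'<m\}}-2u$, which has mean zero. The event $\mathcal E_2$ is symmetric in $T$ and $T'$, so

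$$2c=\mathbb E[D\,1_{\mathcal E_2}]\le\mathbb ED^+=\mathbb ED^- .$$

If $u\ge1/2$, then $\mathbb ED^+=2u^2(1-u)$. If $u\le1/2$, then $\mathbb ED^-=2u(1-u)^2$. In both cases $c\le4/27$.

For sharpness, take the M/M/1 buffer with $m=x+1$ and $q^x=2/3$. Then $u=2/3$ and $\varepsilon=q^{2x+1}=4q/9$. Since $\rho<1$, letting $N\to\infty$ gives $w\to1$ and $c\to0$. By (6), $P_s-\widehat P\to4q/27$. Finally, $q\to1$ as $x\to\infty$. ∎

#### 3) Probability Generating Function of Starvation Events

Suppose that after a starvation at the end of frame $k$, playback resumes on the arrival of packet $\min(k+x,N)$. This is the rule of [1], which waits for $x$ full-quality frames. Let $M$ be the number of starvations. Its generating function is

$$\mathbb Ez^M=1+(z-1)\sum_{j\ge1}\mathbb P(M\ge j)z^{j-1}.$$

For $0\le y\le y'$, and with $f_0(k)=1_{\{k=0\}}$, put

$$\Gamma(y,y')=\sum_{k=0}^{m-1}f_y(k)F_{y'-y}(N-1-k).$$

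**Theorem 3.** *Let the arrivals be Poisson and independent of the i.i.d. frame durations. If $\phi>x$ and $N<\infty$, then for $j\ge1$,*

$$\mathbb P(M\ge j)=F_{jx}(m-1)+\sum_{i=0}^{j-1}\big[\Gamma(ix,y_i)-\Gamma((i+1)x,y_i)\big],\qquad y_i=jx+(j-i)m .$$

*Proof.* Let $X_k$ now count the arrivals during the actual playback of frame $k$. These counts are still i.i.d., by the strong Markov property of the Poisson process.

Packets received during pauses act as an increase of $x$ in (1). A starvation of the first kind in Lemma 1, which we call early, adds $x$ packets. One of the second kind adds $x+m$. If a pause is cut short by the end of the file, no further starvation occurs with either count.

Let $M_0=\max\{i\ge0:\tau_{ix}<m\}$. Applying Lemma 1 after each pause shows that starvations occur at the frames

$$\tau_x,\ \dots,\ \tau_{M_0x},\quad\text{and then}\quad\tau_{M_0x+l(x+m)},\ \ l\ge1,$$

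as long as these are below $N$. Thus $M\ge j$ if and only if either $\tau_{jx}<m$, or $M_0=i$ and $\tau_{y_i}<N$ for some $i<j$.

Now $\{M_0=i\}=\{\tau_{ix}<m\}\setminus\{\tau_{(i+1)x}<m\}$, and the Markov property gives $\Gamma(y,y')=\mathbb P(\tau_y<m,\tau_{y'}<N)$. Summing over $i$ proves the formula. ∎

### B. Renewal Arrivals and Unequal Packet Sizes

The first $m$ packets carry an extra base layer and may take longer to deliver. Suppose that the gaps between packets $n-1$ and $n$ are independent, with law $H_1$ for $n\le m$ and law $H_2$ for $n>m$. These are arbitrary laws on $(0,\infty)$, for instance truncated logistic laws. Playback starts when packet $x$ arrives. Frame durations are i.i.d. exponential with rate $\mu$, independent of the gaps.

For $i=1,2$, define

$$r^{(i)}_n(l)=\int e^{-\mu t}\frac{(\mu t)^l}{l!}\,H_i^{*n}(dt),$$

with $r_n^{(i)}(l)=0$ for $l<0$ and $r_0^{(i)}(l)=1_{\{l=0\}}$. For integers $u\ge0$ and $v\ge1$, let

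$$K^{(i)}_n(u,v)=r^{(i)}_n(u+n-v)-\sum_{j=1}^{n-v}r^{(i)}_j(u+j)\,\frac v{n-j}\,r^{(i)}_{n-j}(n-j-v).\tag{7}$$

**Theorem 4.** *In this model, if $\phi>x$ and $N<\infty$, then*

$$P_s=1-\sum_{v=1}^{m-1}\sum_{w=1}^{N-1}K^{(1)}_{m-x}(x-1,v)\,K^{(2)}_{N-2m}(v+m,w)$$

*for $m\ge2$. In the remaining case $m=x=1$, $P_s=1-\sum_{w=1}^{N-1}K^{(2)}_{N-2}(1,w)$.*

*Proof.* In uninterrupted playback, the ends of frames form a Poisson process. Let $Z_n$ count its points before packet $n$ arrives. The increments $Y_n=Z_n-Z_{n-1}$, $n>x$, are independent. A sum of $j$ increments whose gaps have law $H_i$ has law $r_j^{(i)}$.

Put $B_n=g(n-1)-Z_n$. We claim that starvation is avoided exactly when $B_n\ge1$ for all $x<n\le N-m$. If $B_n\le0$ for such an $n$, then frame $k=g(n-1)<N$ ends before packet $n$ arrives, so (1) holds. Conversely, if (1) holds at some $k<N$ with $a$ packets present, then $n=a+1$ lies in this range and $B_n\le0$.

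The sequence $B_n$ starts at $B_x=x-1$. Its increments are $1-Y_n$, except for an additional $m$ at $n=m+1$. So it suffices to show that (7) is the probability that a walk with i.i.d. increments $1-Y$ goes from $u$ to $v$ in $n$ steps and is positive after every step.

The first term of (7) counts all paths from $u$ to $v$. For a path that violates positivity, let $j\ge1$ be its last time at a nonpositive level. Upward steps have size at most one, so that level is $0$. The first $j$ steps contribute $r_j^{(i)}(u+j)$. The remaining steps stay positive and end at $v$, which by (2) has probability $\frac v{n-j}r^{(i)}_{n-j}(n-j-v)$. This establishes (7).

Summing over $v=B_m$ and $w$, the final level, gives the result. If $m=x=1$, there is no first stage and $B_m=0$. ∎

## IV. Evaluation of the QoE

We return to the modulated model. As in [1], the arrival law does not depend on the offset. Let $P_{\min}$ be the infimum of $P_s$ over integers $0\le m\le N/2$. Write

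$$P_1(m)=\mathbb P(\tau_x<m),\qquad P_2(m)=\mathbb P(\tau_{x+m}<N).$$

Then $P_1$ is nondecreasing, $P_2$ is nonincreasing, and Lemma 1 gives

$$\max(P_1,P_2)\le P_s\le P_1+P_2.\tag{8}$$

### A. Choosing the Offset $\phi$

We use the following regularity condition.

**(R)** *The matrix $A_0$ is primitive, $A(z)$ is finite for some $z>1$, and the load $\rho=\lim S_k/k$ is positive.*

It holds for irreducible Markov-modulated Poisson arrivals with positive mean rate, provided the frame durations are positive and have an exponential moment.

We recall the standard change of measure for Markov additive processes [10, Chs. XI and XIII]. Let $e^{\Lambda(\eta)}$ be the Perron eigenvalue of $e^\eta A(e^{-\eta})$, and let $h_\eta$ be its positive right eigenvector, normalized so that $h_\eta\to\mathbf 1$ as $\eta\to0$. Then $\Lambda$ is analytic near $[0,\infty)$, with $\Lambda(0)=0$ and $\Lambda'(0)=1-\rho$. The martingale

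$$L_k=e^{\eta W_k-k\Lambda(\eta)}\,h_\eta(J_k)/h_\eta(J_0)$$

is the likelihood ratio of a law $\mathbb P_\eta$ with the same possible transitions as $\mathbb P$. Under $\mathbb P_\eta$, the walk has drift $\Lambda'(\eta)$ and asymptotic variance $\Lambda''(\eta)$.

This variance is positive. Indeed, for a solution $b$ of the Poisson equation, $W_k-k\Lambda'(\eta)+b(J_k)$ is a $\mathbb P_\eta$-martingale whose increments have stationary variance $\Lambda''(\eta)$. If this were zero, $W_k-k\Lambda'(\eta)$ would be bounded over all possible paths. Arbitrarily long paths without arrivals are possible, so $\Lambda'(\eta)=1$. Then $S_k$ would be bounded, contradicting $\rho>0$.

Let $a_0\in(0,1)$ be the Perron eigenvalue of $A_0$. As $\eta\to\infty$, $\Lambda(\eta)-\eta$ decreases to $\ln a_0$, so $\Lambda'$ increases to $1$. Let $\gamma$ be the largest nonnegative zero of $\Lambda$. It is positive exactly when $\rho>1$. Define

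$$I(t)=\sup_{\eta\ge\gamma}\{\eta-t\Lambda(\eta)\}\quad(1\le t<\infty),\qquad I(\infty)=\gamma .$$

The function $I$ is nonincreasing, and it is continuous on $[1,\infty)$. It satisfies $I\ge\gamma$ and $I(1)=-\ln a_0$. For finite $t$, $I(t)=0$ exactly when $t(1-\rho)\ge1$.

For $1<t<\infty$, let $\eta(t)$ be the unique maximizer, and put $\eta(\infty)=\gamma$. There are two cases:

- If $\eta(t)>\gamma$, then $t\Lambda'(\eta(t))=1$, and we set $\chi(t)=1$.
- If $\eta(t)=\gamma$, then $t=\infty$ or $t\Lambda'(\gamma)\ge1$, and we set $\chi(t)=0$.

The symbol $\asymp$ denotes equality up to positive constant factors, which may depend on the model and on the fixed ratios $t$ and $\nu$ below.

**Lemma 2.** *Assume (R). Fix $t\in(1,\infty]$ with $\eta=\eta(t)>0$. As $y\to\infty$, uniformly in $|n-ty|\le\sqrt y$,*

$$\mathbb P(\tau_y\le n)\asymp y^{-\chi(t)/2}\,e^{n\Lambda(\eta)-\eta y}.$$

*For $t=\infty$, this reads $\mathbb P(\tau_y<\infty)\asymp e^{-\gamma y}$.*

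*Proof.* The Perron eigenvalue is simple and strictly dominant. Hence, uniformly for complex $s$ near $0$,

$$\mathbb E_\eta e^{sW_k}=e^{kU(s)+U_0(s)}\big(1+O(\delta^k)\big),$$

where $U(s)=\Lambda(\eta+s)-\Lambda(\eta)$, $U_0$ is analytic, and $\delta<1$. Hwang's quasi-power theorem [14] states that such an expansion, with $U''(0)\ne0$, implies

$$\sup_w\left|\mathbb P_\eta(W_k\le w)-\Phi\!\left(\frac{w-kU'(0)}{\sqrt{kU''(0)}}\right)\right|=O(k^{-1/2}),\tag{9}$$

where $\Phi$ is the standard normal distribution function.

Suppose first that $\eta=\gamma$. Changing measure at $\tau_y$ gives $\mathbb P(\tau_y\le n)\asymp e^{-\gamma y}\,\mathbb P_\gamma(\tau_y\le n)$. For $t=\infty$, the last factor is $\mathbb P_\gamma(\tau_y<\infty)=1$, because $\Lambda'(\gamma)>0$. For finite $t$, it is at least $\mathbb P_\gamma(W_n\ge y)$. This is bounded away from zero by (9), since $n\Lambda'(\gamma)\ge y-O(\sqrt y)$.

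Now suppose that $\eta>\gamma$, so that $\Lambda(\eta)>0$. By (9), every atom of $W_k$ has $\mathbb P_\eta$-mass $O(k^{-1/2})$. Therefore

$$\mathbb P(\tau_y\le n)\le\sum_{k=y}^n\mathbb P(W_k=y)=O\Big(y^{-1/2}\sum_{k\le n}e^{k\Lambda(\eta)-\eta y}\Big)=O\big(y^{-1/2}e^{n\Lambda(\eta)-\eta y}\big).$$

For the lower bound, note that $y-n\Lambda'(\eta)=O(\sqrt n)$. By (9), a sufficiently large constant $\ell$ satisfies $\mathbb P_\eta(y<W_n\le y+\ell)\ge n^{-1/2}$ for all large $y$. On this event, $\tau_y\le n$ and $L_n^{-1}\asymp e^{n\Lambda(\eta)-\eta y}$. ∎

For $\rho<1$, put

$$\nu_c=\frac{2-\rho}{(1-\rho)^2}.$$

**Theorem 5.** *Assume (R). Fix $\nu>2$, with $\nu<\nu_c$ if $\rho<1$, $\nu<\infty$ if $\rho=1$, and $\nu\le\infty$ if $\rho>1$. Let $N=\lfloor\nu x\rfloor$ and $x\to\infty$.*

*(a) If $I(1)\le2I(\nu/2)$, then*

$$P_{\min}\asymp x^{-\chi(\nu/2)/2}e^{-2I(\nu/2)x},$$

*and $\phi=x+1$ attains this order. If the inequality is strict, $\phi=x+1$ is optimal for all large $x$.*

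*(b) If $I(1)>2I(\nu/2)$, then the equation*

$$I(\alpha)=(1+\alpha)\,I\!\left(\frac\nu{1+\alpha}\right)\tag{10}$$

*has a unique root $\alpha\in(1,\nu/2)$, and $\beta=I(\alpha)$ is positive. Put*

$$\kappa=\Lambda(\eta(\alpha)),\qquad\omega=\eta\Big(\frac\nu{1+\alpha}\Big),\qquad\chi=\chi\Big(\frac\nu{1+\alpha}\Big),\qquad\xi=\frac{1-\chi}{2(\kappa+\omega)}.$$

*Then every optimal offset satisfies*

$$\phi=\alpha x+\xi\ln x+O(1),\qquad\text{and}\qquad P_{\min}\asymp x^{-\chi/2-\omega\xi}\,e^{-\beta x}.$$

*Proof.* (a) For $m\le x$ we have $P_1(m)=0$, so $P_s=P_2(m)\ge P_2(x)$. Since $I(\nu/2)\ge I(1)/2>0$, Lemma 2 applies and shows that $P_2(x)$ has the stated order. For $m>x$,

$$P_s\ge\mathbb P(\tau_x=x)=\pi A_0^x\mathbf 1\asymp e^{-I(1)x}.$$

Comparing the two estimates gives both assertions.

(b) We first solve (10). Its left side is nonincreasing in $\alpha$. Its right side is nondecreasing, and strictly increasing where positive. At $\alpha=1$ the left side is the larger. If $\nu=\infty$, the right side is $(1+\alpha)\gamma$, which is unbounded. If $\nu<\infty$, then at $\alpha=\nu/2$ we have $\nu/(1+\alpha)\le\alpha$, so the right side is at least $(1+\alpha)I(\alpha)$. In both cases a root exists by continuity.

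Suppose that $\beta=0$ at a root. Then $\rho<1$, $\alpha\ge1/(1-\rho)$, and $\nu\ge(1+\alpha)/(1-\rho)\ge\nu_c$, which is excluded. Hence $\beta>0$. It follows that the root is unique, that it is below $\nu/2$, and that $\omega>0$. Also $\beta\ge(1+\alpha)\gamma$ and $\beta>0$ give $I(\alpha)>\gamma$. Thus $\chi(\alpha)=1$ and $\kappa>0$.

Write $m=\alpha x+s$ with $|s|\le x^{1/3}$. Apply Lemma 2 twice, with

$$(y,n,t)=(x,\ m-1,\ \alpha)\quad\text{and}\quad(y,n,t)=\Big(x+m,\ N-1,\ \frac\nu{1+\alpha}\Big).$$

Uniformly in $s$, this gives

$$P_1(m)\asymp x^{-1/2}e^{-\beta x+\kappa s},\qquad P_2(m)\asymp x^{-\chi/2}e^{-\beta x-\omega s}.$$

The two right sides agree at $s_0=\xi\ln x$, where their value is $\Delta=x^{-\chi/2-\omega\xi}e^{-\beta x}$. By (8),

$$P_s\asymp\Delta\big(e^{\kappa(s-s_0)}+e^{-\omega(s-s_0)}\big).$$

For $|s|>x^{1/3}$, the monotonicity of $P_1$ and $P_2$, together with (8), shows that $P_s/\Delta\to\infty$ uniformly. Hence $P_{\min}\asymp\Delta$, the minimum is attained, and every minimizer has $s=s_0+O(1)$. ∎

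For i.i.d. counts, a simple test decides whether an offset above $x+1$ can ever reduce starvation.

**Corollary 1.** *Assume (R), $d=1$ and $\rho>1$. The offset $\phi=x+1$ minimizes $P_s$ for all $x$ and all $N\ge2x$ if and only if $\theta^2\le A_0$. This condition is $\rho\ge(1+\sqrt5)/2$ for M/M/1, and $\rho\ge2\ln2$ for M/D/1.*

*Proof.* The choice $m=x$ is best among $m\le x$ and gives $P_s\le\theta^{2x}$. Every $m>x$ gives $P_s\ge A_0^x$. So the condition is sufficient.

If it fails, take $N=\infty$. By (5), $m=x$ gives $\theta^{2x}$, while $m=x+1$ gives at most $\theta^{2x+1}+A_0^x$. The latter is smaller for large $x$, since $\theta<1$.

For M/M/1, $\theta=1/\rho$ and $A_0=1/(1+\rho)$. For M/D/1, $\theta=e^{-\rho(1-\theta)}$ and $A_0=e^{-\rho}$, so the condition is $\theta\le1/2$. These give the stated thresholds. ∎

### B. The Longest File That Plays without Starvation

**Theorem 6.** *Assume (R) and let $x\to\infty$.*

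*(a) Let $\rho<1$ and $N=\lfloor\nu x\rfloor$. Then $P_{\min}\to0$ if $2<\nu<\nu_c$, and $P_{\min}\to1$ if $\nu>\nu_c$.*

*(b) Let $\rho=1$ and $2x\le N<\infty$. Then $P_{\min}\to0$ if $N/x^4\to0$, and $P_{\min}\to1$ if $N/x^4\to\infty$.*

*Proof.* By (8) and monotonicity, every integer $m_0\ge0$ satisfies

$$P_{\min}\ge\min\big(P_1(m_0),P_2(m_0)\big).\tag{11}$$

(a) The first claim follows from Theorem 5. If $\nu>\nu_c$, choose $a$ with $1/(1-\rho)<a<(1-\rho)\nu-1$, and put $m_0=\lfloor ax\rfloor$. The law of large numbers gives $\tau_y/y\to1/(1-\rho)$, so both terms in (11) tend to $1$.

(b) For $\eta>0$ the drift $\Lambda'(\eta)$ is positive, so $\tau_y$ is finite under $\mathbb P_\eta$. Changing measure with $\eta=n^{-1/2}$ gives, as $n\to\infty$ and uniformly in $y$,

$$\mathbb E\,e^{-\Lambda(\eta)\tau_y}=e^{-y/\sqrt n}(1+o(1)),\qquad n\Lambda(\eta)\to\Lambda''(0)/2>0 .$$

Thus $\mathbb P(\tau_y<n)$ tends to $1$ if $y/\sqrt n\to0$, and to $0$ if $y/\sqrt n\to\infty$.

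Put $m_0=\lfloor xN^{1/4}\rfloor$. If $N/x^4\to\infty$, then $x/\sqrt{m_0}$ and $(x+m_0)/\sqrt N$ tend to $0$, and (11) applies. If $N/x^4\to0$, take $m=\min(m_0,\lfloor N/2\rfloor)$. Then $x/\sqrt m$ and $m/\sqrt N$ tend to infinity, and (8) applies. ∎

With $m=0$, the same estimates give the critical sizes $x/(1-\rho)$ and $x^2$. At $\rho=1$, the shift therefore lowers the required prefetching from order $N^{1/2}$ to order $N^{1/4}$.

### C. Choosing the Order of the Base Layers

An early starvation happens while later base layers sit unused in the buffer. This suggests applying the classical earliest-deadline-first rule.

Assume that all base layers have the same size. A *placement* redistributes them among the packets, keeping the number in each packet and leaving the enhancement layers in place. All placements with a given $m$ have the same packet sizes, and we compare them on the same arrivals. In the *in-order placement*, packet $n\le m$ carries the base layers of frames $2n-1$ and $2n$, and later packets are as in BSC. Frame $n$ is still complete when packet $n$ arrives.

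Let $\tilde f$ be the kernel (4) computed from $A(z^2)$ instead of $A(z)$.

**Theorem 7.** *On every arrival path on which the in-order placement starves, every placement starves. In the modulated model, the least starvation probability over all placements is*

$$P_s^{\rm ord}=\pi F_{x+m}(N-1)+\sum_{b=x}^{m-1}\pi\tilde f_{2x}(2b)\big[\mathbf 1-F_{m-b}(N-1-2b)\big].\tag{12}$$

*If $d=1$, then $\tilde f_{2x}(2b)=\frac xb\,\mathbb P(S_{2b}=b-x)$. If moreover $N=2m$, then $P_s^{\rm ord}\le\zeta^{2x}$, where $\zeta$ is the smallest root of $A(z^2)=z$ in $[0,1]$. This root is below $1$ whenever $\rho>1/2$.*

*Proof.* Under any placement, the first $a$ packets contain $\min(2a,a+m,N)$ base layers. In the in-order placement they form an initial segment, so no placement has more playable frames. This proves the first claim.

Let $\sigma=\min\{k:k-2S_k=2x\}$. This first-passage time is even and has kernel $\tilde f_{2x}$. The in-order placement starves exactly when $\sigma<N$ or $\tau_{x+m}<N$.

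On $\{\sigma=2b\}$ we have $S_\sigma=b-x$. For $k\le\sigma$,

$$W_k=(k-2S_k)+S_k\le x+b,$$

with equality at $k=\sigma$. If $b\ge m$, then $\tau_{x+m}\le\sigma$, so this case adds nothing to $\{\tau_{x+m}<N\}$. If $b<m$, then $\sigma<N$, and the walk is $m-b$ levels below $x+m$, which it has not yet reached. The Markov property at $\sigma$ gives (12).

If $N=2m$, a starvation with $a$ packets present requires $\min(2a,a+m)<2m$. Then $a<m$ and the minimum is $2a$, so $\sigma<N$. The assertions for $d=1$ now follow from Theorem 1 and its proof, applied to the counts $2X_k$, whose mean is $2\rho$. ∎

## V. Numerical Examples

All examples use the M/M/1 buffer and are computed from the formulas above.

**A five-frame file.** Let $x=1$, $\phi=3$ and $N=5$. The player starves if frame 1 ends before packet 2 arrives. Otherwise it starves only if four frames end before packet 3 arrives. Hence $P_s=q+pq^4$, in agreement with (3).

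| | Formula | Value at $\rho=1$ |
|---|---|---|
| Product formula of [1] | $q+3p^2q^4$ | $35/64$ |
| Exact value for BSC, (3) | $q+pq^4$ | $34/64$ |
| In-order placement, (12) | $q^2+2pq^4$ | $20/64$ |

**A large threshold.** Let $\rho=2/3$, $m=3x$ and $N=12x$. The variable $\tau_1$ has mean $3$ and finite variance. After centering at $(m,N)$ and scaling, $(\tau_x,\tau_{4x})$ converges to a normal pair with correlation $1/2$. Both coordinates are negative with probability $\frac14+\frac1{2\pi}\arcsin\frac12=\frac13$. Therefore $P_s\to2/3$, whereas $\widehat P\to3/4$.

At this load, $\nu_c=12$. For $N=14x$, BSC starves with probability tending to $1$ whatever the offset. The in-order placement with $m=7x$ has $\zeta=(\sqrt7-1)/2$ and starves with probability at most $0.678^x$.

**An infinite file.** Let $\rho=1.1$. Then $\gamma=\ln1.1$, and for $1<t\le11$,

$$I(t)=(t-1)\ln\frac{t-1}{(2t-1)p}+t\ln\frac t{(2t-1)q}.$$

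Equation (10) gives $\alpha\approx1.73$. The exponential decay rate of $P_s$ in $x$ is about $0.095$ without a shift, $0.191$ with $\phi=x+1$, and $0.260$ with the best offset.

## VI. Conclusion and Discussion

Starvation under BSC is decided by two first-passage times of a single walk. This fact corrects the M/M/1 formula of [1], extends it to Markov-modulated arrivals and general frame durations, and shows that its worst-case error is $4/27$. Under condition (R), it also yields the asymptotically best offset and the longest file that the scheme can sustain.

The results of Section IV share an assumption with [1]: the enlarged first packets arrive as fast as the others. The gains from a large offset will be smaller when base layers make up a substantial part of the bitrate. Theorem 4 evaluates this cost exactly for renewal arrivals and exponential playback, and the pathwise comparison in Theorem 7 is unaffected by it. We have not determined the asymptotically best offset when this cost is included.
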